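\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}

\title{Invariant Balls and the Convergence of HalpernSGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the convergence theorems of Colao and Foglia for
HalpernSGD, an anchored stochastic gradient method for smooth convex functions
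on a Hilbert space. The key fact is that every ball centered at the selected
minimizer is eventually invariant under the noise-free iteration maps. These
maps are contractions, so deterministic strong convergence is immediate. Almost
sure convergence follows by applying the Robbins--Siegmund theorem to the
squared distance from the ball. The last-iterate bounds come from one
telescoping sum. For the critical coefficients $\eps_n=n^{-1/2}$ and
$\alpha_n=(\log n)/n$, the required moment of the noise drops from order $p>4$
to the sharp range $p>2$, and the expected rate improves by a logarithm.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $f$ be a convex, Fr\'echet differentiable function on a real Hilbert space
$\HH$. Suppose that $\nabla f$ is $L$-Lipschitz and that the set $S$ of
minimizers is not empty. To find the minimizer $x^*:=P_S(u)$ nearest to a given
point $u$, one can anchor gradient descent at $u$ in the manner of
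Halpern~\cite{halpern}:
\begin{equation}\label{eq:det}
  x_{n+1}=\alpha_nu+(1-\alpha_n)\bigl(x_n-\eps_n\nabla f(x_n)\bigr).
\end{equation}
If the gradient is observed with a random error $U_n$, this becomes HalpernSGD,
\begin{equation}\label{eq:stoch}
  X_{n+1}=\alpha_nu+(1-\alpha_n)\bigl(X_n-\eps_n(\nabla f(X_n)+U_n)\bigr).
\end{equation}

Colao and Foglia~\cite{CF} proved that $x_n\to x^*$ in norm, and that
$X_n\to x^*$ almost surely when the scaled errors are summable (their
Theorems~3.4 and~4.4). They also bounded the objective gap of the last iterate
(Theorems~3.6 and~5.2). For $\eps_n=n^{-1/2}$ and $\alpha_n=(\log n)/n$, they
obtained both almost sure convergence and a rate from a noise moment of order
$p>4$ (Theorem~6.2).

We reprove all five theorems with no additional hypothesis. The convergence
proofs rest on Lemma~\ref{lem:ball}: for large $n$, the map $x_n\mapsto x_{n+1}$
sends a given ball around $x^*$ into itself. The distance to that ball therefore
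shrinks by the factor $1-\alpha_n$, with no remainder term. This replaces the
block estimates, the case analysis with Maing\'e's lemma, the comparison orbit,
and the Burkholder--Davis--Gundy inequality used in~\cite{CF}. We also lower the
threshold $p>4$ to $p>2$, which answers a question raised there. For the rates
we use the moving reference point of Zamani and Glineur~\cite{ZG}.

Apart from textbook facts, we quote only the theorems of Baillon--Haddad and
Robbins--Siegmund. Section~\ref{sec:comparison} discusses earlier arguments and
what we take from them.

\section{Preliminaries}\label{sec:prelim}

As in~\cite{CF}, the coefficients $\alpha_n\in(0,1)$ and $\eps_n\in(0,2/L]$ are
deterministic, and we always assume that
\begin{equation}\label{eq:coeff}
  \alpha_n\to0,\qquad \sum_n\alpha_n=+\infty,\qquad
  \eps_n\to0,\qquad \frac{\eps_n}{\alpha_n}\to+\infty.
\end{equation}
Both recursions commute with translations, so in all computations we normalize
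\[
  x^*=0,\qquad f(0)=0.
\]
Then $f\ge0$, $\norm{\nabla f(x)}\le L\norm x$, and $\norm{u-s}\ge\norm u$
whenever $f(s)=0$. Let $B_r$ be the closed ball of radius $r$ about $x^*$, and
let $P_r$ be the projection onto it. Put
\[
  T_nx:=x-\eps_n\nabla f(x),\qquad M_nx:=\alpha_nu+(1-\alpha_n)T_nx.
\]
The Baillon--Haddad theorem~\cite{BH} states that
$\norm{\nabla f(x)-\nabla f(y)}^2\le L\inner{\nabla f(x)-\nabla f(y)}{x-y}$ for
all $x,y$. Expanding the square shows that $T_n$ is nonexpansive, so $M_n$ is a
$(1-\alpha_n)$-contraction. The same expansion with $y=0$, followed by
convexity, gives
\begin{equation}\label{eq:descent}
  \norm{T_nx}^2\le\norm x^2-\eps_n\inner{\nabla f(x)}{x}
  \le\norm x^2-\eps_nf(x)
  \qquad\text{if }\eps_n\le1/L.
\end{equation}

When dealing with \eqref{eq:stoch}, we take $\HH$ separable, fix a filtration
$(\F_n)$, and abbreviate $\E_n:=\E[\,\cdot\mid\F_n]$ and
$\norm Y_2:=(\E\norm Y^2)^{1/2}$. The vectors $X_0$ and $U_n$ are square
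integrable and measurable with respect to $\F_0$ and $\F_{n+1}$, respectively.
By induction, $X_n$ is square integrable and $\F_n$-measurable. The bias, the
scaled variance, and the combined error of step $n$ are
\[
  b_n:=\E_nU_n,\qquad
  v_n:=\eps_n^2\,\E_n\norm{U_n-b_n}^2,\qquad
  \eta_n:=v_n+\frac{\eps_n^2}{\alpha_n}\norm{b_n}^2.
\]

\begin{lemma}[Robbins--Siegmund~\cite{RS}]\label{lem:RS}
Let $(Z_n)$ and $(\rho_n)$ be nonnegative, adapted and integrable, with
$\sum_n\rho_n<+\infty$ a.s. Suppose that
$\E_nZ_{n+1}\le(1-\alpha_n)Z_n+\rho_n$ from some fixed index on. Then, almost
surely, $(Z_n)$ converges and $\sum_n\alpha_nZ_n<+\infty$. Since
$\sum_n\alpha_n=+\infty$, it follows that $Z_n\to0$ a.s.
\end{lemma}

\section{Deterministic dynamics}\label{sec:det}

\begin{lemma}\label{lem:ball}
For every $r>0$ there is $N_r$ such that $M_n(B_r)\subset B_r$ for all
$n\ge N_r$.
\end{lemma}

\begin{proof}
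Otherwise, for infinitely many $n$ we have $\eps_n\le1/L$ and a point
$y_n\in B_r$ with $\norm{M_ny_n}>r$. We consider only these $n$. By the identity
for the squared norm of a convex combination and by \eqref{eq:descent},
\begin{align*}
  r^2<\norm{M_ny_n}^2
  &=\alpha_n\norm u^2
    +(1-\alpha_n)\bigl(\norm{T_ny_n}^2-\alpha_n\norm{u-T_ny_n}^2\bigr)\\
  &\le\alpha_n\norm u^2
    +(1-\alpha_n)\bigl(r^2-\eps_nf(y_n)-\alpha_n\norm{u-T_ny_n}^2\bigr).
\end{align*}
Rearranging and dividing by $\alpha_n$, we get
\[
  (1-\alpha_n)\Bigl(\frac{\eps_n}{\alpha_n}f(y_n)+\norm{u-T_ny_n}^2\Bigr)
  <\norm u^2-r^2.
\]
Since $\norm{T_ny_n-y_n}\le\eps_nLr$, conditions \eqref{eq:coeff} force
$f(y_n)\to0$ and $\limsup\norm{u-y_n}^2\le\norm u^2-r^2$. Let $s$ be a weak
cluster point of the bounded sequence $(y_n)$. Continuous convex functions are
weakly lower semicontinuous, so $f(s)=0$ and $\norm{u-s}<\norm u$. Thus $s$ is a
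minimizer closer to $u$ than $x^*$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:det}
The sequence \eqref{eq:det} converges in norm to $x^*=P_S(u)$.
\end{theorem}

\begin{proof}
Fix $r>0$. For $n\ge N_r$ the point $M_nP_rx_n$ lies in $B_r$, so
\[
  \dist(x_{n+1},B_r)\le\norm{M_nx_n-M_nP_rx_n}\le(1-\alpha_n)\dist(x_n,B_r).
\]
As $\sum_n\alpha_n=+\infty$, these distances tend to zero. Hence
$\limsup_n\norm{x_n-x^*}\le r$ for every $r>0$.
\end{proof}

\section{Stochastic convergence}\label{sec:stoch}

We repeat the last argument with noise. Fix $r>0$ and set
\[
  d_n:=\dist(X_n,B_r),\qquad W_n:=T_nX_n-T_nP_rX_n.
\]
Both are $\F_n$-measurable and square integrable. Comparing $X_{n+1}$ with the
point $M_nP_rX_n\in B_r$, we find for $n\ge N_r$ that
\begin{equation}\label{eq:path}
  d_{n+1}\le(1-\alpha_n)\norm{W_n-\eps_nU_n},\qquad \norm{W_n}\le d_n.
\end{equation}
Now $\E_n\norm{W_n-\eps_nU_n}^2=\norm{W_n-\eps_nb_n}^2+v_n$. Therefore
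\begin{equation}\label{eq:drift}
  \E_nd_{n+1}^2
  \le\bigl((1-\alpha_n)d_n+\eps_n\norm{b_n}\bigr)^2+v_n
  \le(1-\alpha_n)d_n^2+\eta_n,
\end{equation}
where the second step is convexity of the square, with weights $1-\alpha_n$ and
$\alpha_n$.

\begin{theorem}\label{thm:as}
If $\sum_n\eta_n<+\infty$ a.s., then $X_n\to x^*$ in norm a.s.
\end{theorem}

\begin{proof}
By \eqref{eq:drift} and Lemma~\ref{lem:RS}, $d_n\to0$ a.s. Apply this with
$r=1,\frac12,\frac13,\dots$
\end{proof}

The same inequality supplies the bound needed for rates.

\begin{corollary}\label{cor:L2}
If $\sum_n\E\eta_n<+\infty$ or $\E\eta_n=O(\alpha_n)$, then
$R:=\sup_n\norm{X_n}_2$ is finite.
\end{corollary}

\begin{proof}
Take $r=1$, so that $\norm{X_n}\le d_n+1$. By \eqref{eq:drift}, for large $n$
we have $\E d_{n+1}^2\le\E d_n^2+\E\eta_n$, which settles the first case. If
$\E\eta_n\le C\alpha_n$, we have $\E d_{n+1}^2\le\max\{\E d_n^2,C\}$.
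\end{proof}

\section{Last-iterate estimates}\label{sec:rate}

The following lemma is a form of the argument of Zamani and
Glineur~\cite[Lemma~2.1]{ZG}.

\begin{lemma}\label{lem:last}
Suppose that $R=\sup_n\norm{X_n}_2<+\infty$. Let $m\le K$, and let
$\varphi_m\ge\dots\ge\varphi_K\ge0$ be continuous convex functions on $\HH$ of
at most quadratic growth. Suppose that there are numbers $c_k$ such that
\begin{equation}\label{eq:step}
  \E[\varphi_k(X_k)-\varphi_k(z)]+\norm{X_{k+1}-z}_2^2\le\norm{X_k-z}_2^2+c_k
\end{equation}
for $m\le k\le K$ and every $\F_k$-measurable $z$ with $\norm z_2\le R$. Then
\[
  \E\varphi_K(X_K)\le\varphi_m(0)+\frac{R^2}{K-m+1}
  +\sum_{k=m}^K\frac{c_k}{\max\{1,K-k\}}.
\]
\end{lemma}

\begin{proof}
Put $t_k:=1/(K-k+1)$, $z_m:=0$, and $z_{k+1}:=(1-t_k)z_k+t_kX_k$ for
$m\le k<K$. Then $z_{k+1}$ is $\F_k$-measurable and $\norm{z_{k+1}}_2\le R$.
From $t_{k+1}(1-t_k)=t_k$ and convexity,
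\begin{gather*}
  \varphi_k(z_{k+1})\le\varphi_k(z_k)
    +t_{k+1}\bigl(\varphi_k(X_k)-\varphi_k(z_{k+1})\bigr),\\
  t_{k+1}\norm{X_k-z_{k+1}}^2\le t_k\norm{X_k-z_k}^2.
\end{gather*}
Let $V_k:=\E\varphi_k(z_k)+t_k\norm{X_k-z_k}_2^2$. Using
$\varphi_{k+1}\le\varphi_k$ and \eqref{eq:step} with $z=z_{k+1}$, we obtain
\[
  V_{k+1}\le\E\varphi_k(z_k)+t_{k+1}\bigl(\norm{X_k-z_{k+1}}_2^2+c_k\bigr)
  \le V_k+\frac{c_k}{K-k}.
\]
Sum over $k$. At one end $V_m\le\varphi_m(0)+t_mR^2$. At the other,
\eqref{eq:step} with $k=K$ and $z=z_K$ gives $\E\varphi_K(X_K)\le V_K+c_K$.
\end{proof}

Let $\theta_k:=\alpha_k+\eps_k^2+\E v_k+\eps_k\norm{b_k}_2
+\eps_k^2\norm{b_k}_2^2$ be the error budget of~\cite{CF}, and put
\begin{equation}\label{eq:Theta}
  \Theta_K:=\frac1K+\sum_{k=1}^K\frac{\theta_k}{\max\{1,K-k\}}
  =\frac{1+\sum_{k=1}^K\theta_k}{K}
   +\sum_{\ell=1}^{K-1}\frac1{\ell(\ell+1)}\sum_{k=K-\ell}^K\theta_k.
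\end{equation}
The equality follows by exchanging the sums. The suffix regularity
of~\cite[Assumption~5.1]{CF} requires both terms on the right to be
$\widetilde O(\eps_K^2)$, where $\widetilde O$ ignores powers of $\log K$. This
is the same as $\Theta_K=\widetilde O(\eps_K^2)$.

\begin{theorem}\label{thm:rate}
Suppose that $(\eps_n)$ is eventually nonincreasing and that one of the
hypotheses of Corollary~\ref{cor:L2} holds. Then
$\E[f(X_K)-f(x^*)]=O(\Theta_K/\eps_K)$. In particular, the expected gap is
$\widetilde O(\eps_K)$ whenever $\Theta_K=\widetilde O(\eps_K^2)$.
\end{theorem}

\begin{proof}
Let $z$ be $\F_k$-measurable with $\norm z_2\le R$. Convexity of the squared
norm and $1-\alpha_k\le1$ give
\begin{align*}
  \norm{X_{k+1}-z}_2^2
  &\le\alpha_k\norm{u-z}_2^2+\norm{X_k-z-\eps_k(\nabla f(X_k)+U_k)}_2^2\\
  &=\alpha_k\norm{u-z}_2^2+\norm{X_k-z-\eps_k(\nabla f(X_k)+b_k)}_2^2+\E v_k\\
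  &\le\norm{X_k-z}_2^2-2\eps_k\E\inner{\nabla f(X_k)}{X_k-z}+C\theta_k.
\end{align*}
The last line uses $\norm{X_k-z}_2\le2R$ and $\norm{\nabla f(X_k)}_2\le LR$, and
$C$ depends only on $L$, $R$ and $\norm u$. As $f$ is convex, \eqref{eq:step}
holds with $\varphi_k=2\eps_kf$ and $c_k=C\theta_k$. Apply Lemma~\ref{lem:last}
with a fixed $m\ge1$ from which $(\eps_k)$ is nonincreasing, and note that
$\varphi_m(0)=0$.
\end{proof}

\begin{remark}
With $U_n=0$ and the expectations omitted, this proves the deterministic
estimate \cite[Theorem~3.6]{CF} in any Hilbert space. Explicit rates follow from
the partial fraction identity
\begin{equation}\label{eq:harmonic}
  \sum_{k=1}^K\frac1{k\max\{1,K-k\}}
  =\frac1K+\frac2K\sum_{k=1}^{K-1}\frac1k=O\Bigl(\frac{\log K}K\Bigr).
\end{equation}
For example, $\eps_k=k^{-1/2}$ and $\theta_k=O(1/k)$ give the bound
$O(K^{-1/2}\log K)$ of \cite[Corollaries~3.7 and~5.3]{CF}.
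\end{remark}

\section{Bounded higher moments}\label{sec:moments}

For $\eps_n=n^{-1/2}$, the term $\eta_n$ in \eqref{eq:drift} is typically of
order $1/n$ and is not summable. We keep \eqref{eq:path} and replace the square
by a function that is flatter at the origin and still grows quadratically:
\[
  \Phi(x):=\psi(\norm x^2),\qquad \psi(s):=\frac{s^3}{(1+s)^2}\quad(s\ge0).
\]

\begin{lemma}\label{lem:taylor}
There is an absolute constant $C$ such that, for $2<p\le6$ and $w,h\in\HH$,
\[
  \Phi(w+h)\le\Phi(w)+\inner{\nabla\Phi(w)}{h}
  +C\,\Phi(w)^{2/3}\norm h^2+C\norm h^p.
\]
\end{lemma}

\begin{proof}
We have
\[
  \psi'(s)=\frac{s^2(s+3)}{(1+s)^3}\le3\min\{1,s\}^2,\qquad
  0\le s\psi''(s)=\frac{6s^2}{(1+s)^4}\le6\min\{1,s\}^2.
\]
For $t\in[0,1]$, write $x=w+th$ and $s=\norm x^2$. Then
\begin{align*}
  \frac{d^2}{dt^2}\Phi(w+th)
  &=2\psi'(s)\norm h^2+4\psi''(s)\inner xh^2
   \le30\min\{1,\norm x\}^4\norm h^2\\
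  &\le240\bigl(\min\{1,\norm w\}^4+\min\{1,\norm h\}^4\bigr)\norm h^2.
\end{align*}
Since $\min\{1,\norm w\}^6\le4\Phi(w)$ and
$\min\{1,\norm h\}^4\le\norm h^{p-2}$, Taylor's formula gives the claim.
\end{proof}

\begin{theorem}\label{thm:moment}
Let $\eps_n=n^{-1/2}$ and $\alpha_n=(\log n)/n$ for large $n$. Suppose that, for
some $p>2$ and some constant $C_p$, we have $\E_nU_n=0$ and
$\E_n\norm{U_n}^p\le C_p$ a.s.\ for all $n$. Then $X_n\to x^*$ in norm a.s., and
\[
  \E[f(X_K)-f(x^*)]=O\Bigl(\frac{\log K}{\sqrt K}\Bigr).
\]
\end{theorem}

\begin{proof}
By Jensen's inequality, $\E_n\norm{U_n}^2$ is uniformly bounded and we may
assume $p\le6$. Below, all indices are large and $C$ denotes various constants.

\emph{Convergence.} Fix $r>0$ and set $Z_n:=\psi(d_n^2)\le d_n^2$. Both
$\psi(s)$ and $\psi(s)/s$ increase with $s$, so \eqref{eq:path} gives
$Z_{n+1}\le(1-\alpha_n)^2\Phi(W_n-\eps_nU_n)$ and $\Phi(W_n)\le Z_n$. Apply
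Lemma~\ref{lem:taylor} with $w=W_n$ and $h=-\eps_nU_n$. The linear term is
integrable, because $\norm{\nabla\Phi(w)}\le6\norm w$, and its conditional mean
is zero. Hence
\[
  \E_nZ_{n+1}\le(1-\alpha_n)^2\bigl(Z_n+C\eps_n^2Z_n^{2/3}+C\eps_n^p\bigr).
\]
By Young's inequality,
$C\eps_n^2Z_n^{2/3}\le\alpha_nZ_n+C^3\eps_n^6/\alpha_n^2$. Since
$(1-\alpha_n)^2(1+\alpha_n)\le1-\alpha_n$, we arrive at
\[
  \E_nZ_{n+1}\le(1-\alpha_n)Z_n+\frac{C}{n(\log n)^2}+\frac{C}{n^{p/2}}.
\]
The last two terms are summable. By Lemma~\ref{lem:RS}, $Z_n\to0$ a.s., and so
$d_n\to0$ a.s. Again take $r=1,\frac12,\frac13,\dots$

\emph{Rate.} Corollary~\ref{cor:L2} applies because $\E\eta_n=O(1/n)$. With
$\varphi_k(x):=2(1-\alpha_k)\eps_kf(x)+\alpha_k\norm{x-u}^2$, the recursion
\eqref{eq:stoch} reads
\[
  X_{k+1}=X_k-\tfrac12\nabla\varphi_k(X_k)-(1-\alpha_k)\eps_kU_k.
\]
Expanding $\norm{X_{k+1}-z}_2^2$ and using convexity of $\varphi_k$ gives
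\eqref{eq:step} with
\[
  c_k=\norm{X_{k+1}-X_k}_2^2\le C(\alpha_k+\eps_k)^2\le C/k.
\]
The sequences $\alpha_k$ and $(1-\alpha_k)\eps_k=k^{-1/2}-k^{-3/2}\log k$
eventually decrease, and hence so does $\varphi_k$. Lemma~\ref{lem:last} with
$m=\lceil K/2\rceil$ and \eqref{eq:harmonic} yield
\[
  2(1-\alpha_K)\eps_K\,\E f(X_K)
  \le\alpha_m\norm u^2+O\Bigl(\frac{\log K}K\Bigr)
  =O\Bigl(\frac{\log K}K\Bigr).\qedhere
\]
\end{proof}

\begin{remark}
Almost sure convergence can fail for $p=2$, by the construction
in~\cite[Example~B.3]{CF}. On the real line, let the $U_n$, $n\ge1$, be
independent, equal to $\pm\sqrt n$ with probability $1/(2n)$ each, and zero
otherwise. Their variance is $1$. By the second Borel--Cantelli lemma,
$\eps_n|U_n|=1$ infinitely often a.s., whereas convergence of \eqref{eq:stoch}
would force $\eps_nU_n\to0$.
\end{remark}

\section{Comparison with related work}\label{sec:comparison}

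\subsection{Colao--Foglia}

The problem, the hypotheses and the statements are due to~\cite{CF}, apart from
the two improvements in Theorem~\ref{thm:moment}. Their deterministic proof
follows the method of Maing\'e~\cite{mainge}, which studies the indices at which
$\norm{x_n-x^*}$ increases. It needs a second argument, with its own block
estimate, when there are only finitely many such indices. The computation in
Lemma~\ref{lem:ball} is related to their treatment of an increasing step. We
apply it to the maps rather than to one orbit, and contractivity then does the
rest. The estimate \eqref{eq:drift} is that of \cite[Lemma~4.3]{CF}, with
$P_rX_n$ in place of their comparison orbit.

\subsection{Cominetti--Peypouquet--Sorin, May, and Kassing--Weissmann--D\"oring}

Anchoring is a form of vanishing Tikhonov regularization. The shortest earlier
arguments that we know for such methods are those of
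Cominetti--Peypouquet--Sorin~\cite{CPS} for flows and of May~\cite{may} for
gradient projection. They first study the limit of the regularized minimizers
and then solve a scalar differential or recursive inequality. The weak
compactness step in Lemma~\ref{lem:ball} is the classical one from that theory,
but we need neither the regularized minimizers nor a lemma on perturbed
recursions.

The difference matters most with noise. A recursion for $\norm{x_n-x^*}^2$
carries a remainder $o(\alpha_n)$, which need not be summable, so
Lemma~\ref{lem:RS} does not apply to it. Indeed, the general almost sure result
of Kassing--Weissmann--D\"oring~\cite[Theorem~2.1]{KWD} for regularized SGD
imposes a summability condition on the path of regularized minimizers, together
with monotone regularization and square-summable steps. On the other hand, it
allows the variance to grow with the objective gap.

\subsection{Other stochastic techniques}

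The rates in~\cite{CF} use suffix averaging in the style of
Shamir--Zhang~\cite{SZ}, as do those of
Alacaoglu--Malitsky--Wright~\cite{AMW} for an anchored subgradient method. We
claim no novelty for the technique of Lemma~\ref{lem:last}. It comes
from~\cite{ZG} and was carried to stochastic methods by Liu--Zhou~\cite{LZ}.
Exact bounds without an anchor are given by Grimmer--Shen~\cite{GS} and
Condat--Richt\'arik~\cite{CR}.

Nguyen--Nguyen--Nguyen--Maguluri~\cite{NNNM} prove almost sure convergence of
stochastic approximation when the noise has a $p$th moment and the $p$th powers
of the steps are summable. This agrees with the threshold in
Theorem~\ref{thm:moment}. They work with a fixed operator on $\mathbb R^d$ and
use an iterate projection argument for $p>2$. For a nonexpansive operator, their
conclusion is convergence to a bounded set of fixed points, without selection of
a particular one.

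\subsection{Summary of the two approaches}

\begin{center}
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}
>{\raggedright\arraybackslash}p{0.19\textwidth}
>{\raggedright\arraybackslash}p{0.37\textwidth}
>{\raggedright\arraybackslash}p{0.36\textwidth}@{}}
\toprule
Result in~\cite{CF} & Proof in~\cite{CF} & Proof here\\
\midrule
Theorem 3.4
& Boundedness, block estimate, weighted telescoping, Maing\'e's lemma, two cases
& Theorem~\ref{thm:det}: invariant ball and contraction\\
Theorem 4.4
& Theorem 3.4, comparison orbit, Robbins--Siegmund
& Theorem~\ref{thm:as}: Robbins--Siegmund for $d_n^2$\\
Theorems 3.6, 5.2
& Separate $L^2$ estimate, global and suffix sums, averaging identity
& Theorem~\ref{thm:rate}: \eqref{eq:drift} and one telescoping sum\\
Theorem 6.2
& Blocks, stopping, Burkholder--Davis--Gundy, Borel--Cantelli;
  $p>4$, rate $(\log K)^2/\sqrt K$
& Theorem~\ref{thm:moment}: Robbins--Siegmund for $\psi(d_n^2)$;
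  $p>2$, rate $(\log K)/\sqrt K$\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion}

The selection of $P_S(u)$ is decided by a deterministic property of the
iteration maps: they eventually preserve every ball around that point. Once this
is known, each of the three convergence theorems follows from a one-step
inequality for the distance to a ball. The finite-difference and Nesterov-type
corollaries in \cite[Section~7]{CF} are deduced from the almost sure theorem, so
they also follow from Theorem~\ref{thm:as}. We have not determined whether the
remaining logarithm in Theorem~\ref{thm:moment} is necessary.

\end{document}
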